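# The Acceptance Curve in ABC: What It Reveals About Misspecification and at What Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) produces, as a by-product, the acceptance probability as a function of the tolerance. Frazier, Robert and Rousseau proposed inspecting this curve to diagnose model misspecification. We ask how much the curve reveals and how many simulations are needed to read it. Consider a regular model with $k$ parameters, $k+q$ summaries and any inner-product distance. We show that the curve asymptotically determines Hansen's optimally weighted $J$ statistic, although it records neither the parameter draws nor the directions of the simulated summaries. The statistic is encoded in the first $2q$ moments of a Gaussian quadratic form, and the first $2q-1$ do not suffice. We then give necessary and sufficient conditions on the number $N$ of simulations. Above the sampling error of the data, the detection boundary is $N^{-1/k}$ for $k\le3$ and $(N\log N)^{-1/4}$ for $k=4$. For $k>4$ its exponent tends to $-1/4$ as smoothness increases, so misspecification far below the smallest simulated distance is detectable. With root-$n$ summaries and $k<8q$, Hansen's $p$-value can be recovered from the distances if and only if $N\gg n^{k/2}$. A logarithmic factor is saved at $k=8q$, and for $k>8q$ the exponent of $n$ tends to $4q$ as smoothness increases.

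## 1 Introduction

Many models in genetics, ecology and economics are easy to simulate but have no usable likelihood. Approximate Bayesian computation (ABC) fits such a model $\{P_\theta:\theta\in\Theta\subseteq\mathbb R^k\}$ to data $\mathbf y=(y_1,\dots,y_n)$ through a vector of summaries $\eta(\cdot)\in\mathbb R^{k+q}$. Parameter values are drawn from a prior $\Pi$ and retained when their pseudo-data $\mathbf z$ satisfy $\|\eta(\mathbf z)-\eta(\mathbf y)\|\le\epsilon$. As Algorithm 1 shows, a single run also estimates the whole *acceptance curve*
$$\alpha_n(\epsilon)=\int_\Theta P_\theta\big[\|\eta(\mathbf z)-\eta(\mathbf y)\|\le\epsilon\big]\,d\Pi(\theta),\qquad\epsilon>0 .$$

> **Algorithm 1** (Empirical acceptance curve)
> 1. Independently for $i=1,\dots,N$, draw $\theta^i\sim\Pi$ and $\mathbf z^i\sim P_{\theta^i}$.
> 2. Record only the distance $D_i=\|\eta(\mathbf z^i)-\eta(\mathbf y)\|$.
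> 3. Return the empirical distribution function of $D_1,\dots,D_N$.

Frazier, Robert and Rousseau (2020), hereafter FRR, call the model misspecified when the limit of the observed summaries lies at a distance $\epsilon^*>0$ from the limits that the model can produce. Under correct specification, $\alpha_n(\epsilon)$ is of order $\epsilon^k$ for tolerances above the noise level (Frazier et al., 2018). FRR therefore suggest plotting the curve against $\epsilon^k$ and looking for departures from a straight line.

This raises a question that, as far as we know, has not been studied: how much evidence about misspecification survives when each simulation is reduced to one distance? One might expect very little, since a calibrated test ordinarily needs the covariance of the summaries and the direction of the misfit. The next example shows that linearity, at least, can be uninformative.

**Example 1:** We use a $k$-dimensional version of the running example of FRR. The model takes $z_1,\dots,z_n$ iid $\mathcal N(\theta,I_k)$, while the data are iid $\mathcal N(\theta_0,\kappa I_k)$. The summaries are the $k$ sample means and the average of the $k$ sample variances, so $q=1$ and $\epsilon^*=|\kappa-1|$. Let the prior be uniform on a large cube around $\theta_0$. As $n\to\infty$,
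$$\alpha_n(\epsilon)\to\Pi\big[\|\theta-\theta_0\|^2+\epsilon^{*2}\le\epsilon^2\big]\propto(\epsilon^2-\epsilon^{*2})_+^{k/2},$$
for tolerances at which this ball lies inside the cube. Where it is positive, the limit is concave in $\epsilon^k$ for $k=1$ and convex for $k\ge3$. For $k=2$ it is exactly a straight line, however wrong the variance is. The misspecification appears only in the intercept. $\square$

Other checks of fit are available for ABC; see Kelly et al. (2025) for a review. Lemaire et al. (2016) use the mean accepted distance, and Le Mailloux et al. (2025) use a local outlier factor. Both are calibrated with pseudo-observed datasets. Ramírez-Hassan and Frazier (2024) construct a chi-squared test from the vector of summaries. These procedures all use more than the acceptance curve.

The closest mathematical precedent is endpoint estimation. For a noiseless simulator, the squared distance has lower endpoint $\epsilon^{*2}$ and tail exponent $k/2$, as in de Haan (1981). A change of rates at tail exponent two, with a logarithm at the transition, is classical (Woodroofe, 1972; Hall, 1982; Smith, 1985). It underlies our transition at $k=4$. In ABC, simulation noise of unknown covariance blurs the endpoint. We show that this blurring contains what is needed to calibrate a test, and that reading it involves further transitions at $k=8,12,\dots$

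Section 2 derives the shape of the curve and shows that it determines the $J$ statistic of Hansen (1982) through $2q$ moments. Section 3 gives matching upper and lower bounds on the cost of estimating these moments. Section 4 deduces necessary and sufficient conditions on $N$ for detecting misspecification (Theorem 3) and for recovering Hansen's $p$-value (Theorem 4). Section 5 discusses the scope of the results. All proofs are in the appendix.

## 2 The Acceptance Curve under Misspecification

Fix integers $k,q,s\ge1$ and a rate $v_n\to\infty$. The integer $s$ measures smoothness, and usually $v_n=\sqrt n$. The norm comes from an inner product, so after a linear change of summaries it is Euclidean. We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ when this holds in both directions.

Let $b(\theta)$ be the value around which $\eta(\mathbf z)$ concentrates, and let $\pi$ be the prior density. Define
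$$\theta_n^*\in\arg\min_\theta\|b(\theta)-\eta(\mathbf y)\|,\qquad\epsilon_n^*=\|b(\theta_n^*)-\eta(\mathbf y)\|,\qquad\sigma_n=\epsilon_n^*+v_n^{-1}.$$
When $\eta(\mathbf y)$ converges at rate $v_n$, the quantity $\epsilon_n^*$ differs from the $\epsilon^*$ of FRR by $O_P(v_n^{-1})$.

### 2.1 Assumptions and Hansen's Statistic

We condition on the data, so probabilities refer to the simulations. A *configuration* is a sequence, indexed by $n$, of priors, simulators, maps $b$ and observed summaries. It is *regular* if there are $c,\delta>0$ such that the following hold for large $n$, where $Z_n=v_n\{\eta(\mathbf z)-b(\theta)\}$.

**[A0]** The minimiser $\theta_n^*$ exists, the ball $B_n=\{\|\theta-\theta_n^*\|\le\delta\}$ lies in $\Theta$, and $\|b(\theta)-b(\theta_n^*)\|\ge c\min(\|\theta-\theta_n^*\|,\delta)$ for all $\theta\in\Theta$.

**[A1]** The functions $\pi$ and $\nabla b$ are bounded in $C^s(B_n)$ uniformly in $n$, and $\pi(\theta_n^*)\ge c$.

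**[A2]** For each $j$, $\int E_\theta\|Z_n\|^j\,d\Pi(\theta)$ is bounded in $n$. Each mixed moment of $Z_n$, as a function of $\theta$, is bounded in $C^s(B_n)$ uniformly in $n$.

**[A3]** Under $P_{\theta_n^*}$, we have $\Sigma_n:=\operatorname{Var}(Z_n)\ge cI$ and $\Sigma_n^{-1/2}Z_n\Rightarrow\mathcal N(0,I)$.

These conditions hold in Example 1 for every $s$. Condition [A2] holds for averages of iid vectors whose moments are smooth in $\theta$ and whose absolute moments are integrable under the prior. The summaries need not have a density.

Hansen's statistic, computed with full knowledge of the model, and its $p$-value are
$$J_n=v_n^2\inf_\theta\{b(\theta)-\eta(\mathbf y)\}^\top\Sigma_n^{-1}\{b(\theta)-\eta(\mathbf y)\},\qquad p_n=\Pr(\chi_q^2>J_n).$$
In repeated samples from a correctly specified regular model, $J_n$ is asymptotically $\chi^2_q$.

Let $G_n=\nabla b(\theta_n^*)$. Let the columns of $U_n$ be an orthonormal basis of the orthogonal complement of the range of $G_n$. The misfit and the simulation noise in these $q$ normal directions are described by
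$$\mu_n=U_n^\top\{b(\theta_n^*)-\eta(\mathbf y)\},\qquad\Lambda_n=v_n^{-2}U_n^\top\Sigma_nU_n .$$
The first-order condition for $\theta_n^*$ gives $\|\mu_n\|=\epsilon_n^*$. We record a standard fact.

**Lemma 1.** *In a regular configuration, $J_n\asymp(v_n\epsilon_n^*)^2$. If $v_n\epsilon_n^*$ is bounded, then $J_n=\mu_n^\top\Lambda_n^{-1}\mu_n+o(1)$.*

### 2.2 Shape of the Curve

For $\zeta\sim\mathcal N(0,I_q)$, write
$$Q(\mu,\Lambda)=\|\mu+\Lambda^{1/2}\zeta\|^2,\qquad Q_n=Q(\mu_n,\Lambda_n).$$
Let $\gamma_n=V_k\,\pi(\theta_n^*)\det(G_n^\top G_n)^{-1/2}$, where $V_k$ is the volume of the unit ball of $\mathbb R^k$.

**Theorem 1.** *In a regular configuration with $\epsilon_n^*\to0$, every sequence of tolerances $\epsilon_n\to0$ satisfies*
$$\alpha_n(\epsilon_n)=\gamma_n\,E(\epsilon_n^2-Q_n)_+^{k/2}+o\{(\epsilon_n+\sigma_n)^k\}.\tag{1}$$

**Remark 1.** The order of $\alpha_n$ under correct specification is given by Frazier et al. (2018). For fixed $\epsilon^*>0$, its leading term appears as a normalising constant in the proof of Theorem 2 of FRR. Theorem 1 is a calculation of the same kind for the range between these cases.

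**Remark 2.** If also $v_n\epsilon_n^*\to\infty$, the leading term in (1) becomes $\gamma_n(\epsilon_n^2-\epsilon_n^{*2})_+^{k/2}$. To leading order, the straight line of Example 1 therefore occurs in every regular two-parameter model.

### 2.3 What the Curve Determines

**Theorem 2.** *Let $\gamma>0$, $\mu\in\mathbb R^q$, and let $\Lambda$ be a positive semidefinite $q\times q$ matrix.*

**(i)** *The function $\epsilon\mapsto\gamma E\{\epsilon^2-Q(\mu,\Lambda)\}_+^{k/2}$ determines $\gamma$ and the law of $Q(\mu,\Lambda)$.*

**(ii)** *The first $2q$ moments of $Q(\mu,\Lambda)$ determine the eigenvalues of $\Lambda$, with multiplicities, and the length of the projection of $\mu$ on each eigenspace. In particular, they determine $\mu^\top\Lambda^{-1}\mu$ when $\Lambda$ is invertible.*

**(iii)** *There are two pairs $(\mu,\Lambda)$, with $\Lambda$ positive definite, that give the same first $2q-1$ moments and different values of $\mu^\top\Lambda^{-1}\mu$.*

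**Remark 3.** Part (ii) is global and allows repeated or zero eigenvalues. Its proof uses the sign-change method of Karlin and Studden (1966). The proof of (iii) produces such pairs near almost every $(\mu,\Lambda)$.

**Remark 4.** FRR point out that the pseudo-true value depends on the distance chosen, and so do $\epsilon_n^*$ and the curve. Nevertheless, when $v_n\epsilon_n^*$ is bounded, the curves for all inner-product distances encode the same statistic $J_n$ to first order.

**Example 1 (Continued):** Here $q=1$, so $EQ=\mu^2+\Lambda$ and $EQ^2=\mu^4+6\mu^2\Lambda+3\Lambda^2$. Hence
$$\mu^2=\Big\{\frac{3(EQ)^2-EQ^2}{2}\Big\}^{1/2},\qquad\frac{\mu^2}{\Lambda}=\frac{\mu^2}{EQ-\mu^2}.$$
For $k=2$, the leading term in (1), plotted against $\epsilon^2$, is a straight line with a rounded corner. The line meets the horizontal axis at $EQ$. The rounding separates this intercept into misfit and noise. $\square$

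## 3 Reading the Curve from Finitely Many Simulations

A statistic or test is *distance-based* if it depends on the simulator only through $D_1,\dots,D_N$. It may use $k,q,s,v_n$, the prior and $\eta(\mathbf y)$. The number $N$ depends on $n$.

The cost of resolving the first $R$ moments of $Q_n$ at length scale $\rho$ will be
$$\mathsf N_R(\rho)=\begin{cases}\rho^{-k},&k<4R,\\[2pt]\rho^{-k}/\log(1/\rho),&k=4R,\\[2pt]\rho^{-2R(2s+k)/(s+2R)},&k>4R.\end{cases}\tag{2}$$
In the last case, the exponent of $1/\rho$ lies strictly between $4R$ and $k$, and it decreases to $4R$ as $s\to\infty$.

Throughout this section, $R\ge1$ is fixed and $\rho=\rho_n\to0$ satisfies $\rho\ge v_n^{-1}$. We set $\bar h=\rho^{2R/(s+2R)}$.

### 3.1 Estimating the Moments

Put $L=2R+s$ and smooth the empirical curve by
$$\hat S(h)=\frac1{Nh^k}\sum_{i=1}^N\big(1-D_i^2/h^2\big)_+^{L+1}.$$
For $\sigma_n\ll h\ll1$, the mean of $\hat S(h)$ has an expansion in positive and negative powers of $h$. The positive powers reflect the prior and the curvature of $b$. The coefficient of $h^{-2r}$ is, to leading order, a multiple of $EQ_n^r$.

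We isolate this coefficient by Richardson extrapolation, as used for kernel estimators by Schucany and Sommers (1977). For $0\le r\le R$, let $\beta_{r,1},\dots,\beta_{r,L}$ solve the Vandermonde system
$$\sum_{i=1}^L\beta_{r,i}\,i^{\,j}=\mathbf 1\{j=-2r\},\qquad j=-2R,\dots,s-1.\tag{3}$$

Suppose that $N/\mathsf N_R(\rho)\to\infty$, and set
$$\omega=\min\Big[\log(1/\rho),\ \{N/\mathsf N_R(\rho)\}^{1/(8R+k)}\Big]\to\infty .$$
Keep only the first $\lfloor\omega^{8R+k}\mathsf N_R(\rho)\rfloor$ distances, and write $N$ for their number in the estimators. Choose a cutoff $\tau_n$ and a set $\mathcal H$ of bandwidths as follows.

| Case | $\tau_n$ | $\mathcal H$ |
|---|---|---|
| $k<4R$ | $\omega\rho$ | $\{\omega\tau_n\}$ |
| $k=4R$ | $\rho\log(1/\rho)$ | integer powers of $2$ in $[\omega\tau_n,\bar h/\omega]$ |
| $k>4R$ | $\bar h/\omega^2$ | $\{\omega\tau_n\}$ |

With undefined ratios set to zero, the estimators are
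$$\hat a_r=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}h^{2r}\sum_{i=1}^L\beta_{r,i}\hat S(ih),\qquad\hat m_r=(-1)^r\binom{L+1+k/2}{r}^{-1}\frac{\hat a_r}{\hat a_0}.$$

**Proposition 1.** *Let $N/\mathsf N_R(\rho_n)\to\infty$. In every regular configuration, the following hold along any subsequence satisfying the stated condition.*

**(i)** *If $\epsilon_n^*\le2\tau_n$, then $\hat m_r=EQ_n^r+o_P\{(\rho_n+\epsilon_n^*)^{2r}\}$ for $r=1,\dots,R$.*

**(ii)** *The probability that $\min_iD_i>\tau_n$ tends to zero if $\epsilon_n^*=o(\tau_n)$, and to one if $\epsilon_n^*>2\tau_n$.*

Thus any misspecification too large for the expansion is revealed by the smallest distance.

### 3.2 A Matching Lower Bound

**Proposition 2.** *For $i=0,1$, let $\Lambda^{(i)}$ be a fixed positive definite $q\times q$ matrix and let $\mu_n^{(i)}\in\mathbb R^q$ satisfy $\|\mu_n^{(i)}\|\lesssim\rho_n$. Suppose that the two variables $Q(\mu_n^{(i)},v_n^{-2}\Lambda^{(i)})$ have the same first $R-1$ moments.*

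*Then there are two regular configurations with $(\mu_n,\Lambda_n)=(\mu_n^{(i)},v_n^{-2}\Lambda^{(i)})$, sharing their prior and observed summary, such that the squared Hellinger distance between the laws of $D_1$ is $O\{1/\mathsf N_R(\rho_n)\}$. Unless $N/\mathsf N_R(\rho_n)\to\infty$, no distance-based test between them has both error probabilities tending to zero.*

**Remark 5.** The proof combines Le Cam's two-point method with moment matching, a device familiar from Lepski et al. (1999). For $k\le4R$, both simulators are linear and Gaussian. For $k>4R$, one is deformed radially so that the two curves nearly coincide at tolerances above order $\bar h$.

## 4 Detecting Misspecification from the Distances

### 4.1 The Detection Boundary

Under correct specification, $v_n\epsilon_n^*$ is bounded in probability. We first determine which larger values of $\epsilon_n^*$ can be distinguished from this.

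**Theorem 3.** *Let $\rho_n\to0$ and $v_n\rho_n\to\infty$. The following are equivalent.*

**(i)** *Some distance-based test has rejection probability tending to zero in every regular configuration with $\epsilon_n^*\lesssim v_n^{-1}$, and to one in every regular configuration with $\epsilon_n^*\ge\rho_n$.*

**(ii)** *$N/\mathsf N_1(\rho_n)\to\infty$.*

*Under (ii), one may take $R=1$ and reject when $\hat m_1>\rho_n^2/2$ or $\min_iD_i>\tau_n$.*

**Remark 6.** Solving for $\rho_n$, the detection boundary is the larger of $v_n^{-1}$ and
$$N^{-1/k}\quad(k\le3),\qquad(N\log N)^{-1/4}\quad(k=4),\qquad N^{-(s+2)/(4s+2k)}\quad(k\ge5).$$
When $\sigma_n=o(N^{-1/k})$, Theorem 1 shows that the smallest simulated distance has order $N^{-1/k}$. For $k\ge4$, one can therefore detect misspecification that is negligible compared with every simulated distance. For instance, with $k=s=10$ the boundary is $N^{-1/5}$, while the nearest simulation is at distance of order $N^{-1/10}$.

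### 4.2 Recovering Hansen's Test

Now take $R=2q$ and $\rho_n=v_n^{-1}$ in Section 3.1. On the simplex
$$\mathcal S=\Big\{(\lambda,\xi)\in[0,\infty)^q\times[0,\infty)^q:\ \sum_j(\lambda_j+\xi_j)=1\Big\},$$
let $m_r(\lambda,\xi)$ be the $r$th moment of $\sum_j(\xi_j^{1/2}+\lambda_j^{1/2}\zeta_j)^2$. Note that $m_1=1$ on $\mathcal S$. Choose a measurable minimiser
$$(\hat\lambda,\hat\xi)\in\arg\min_{\mathcal S}\sum_{r=2}^{2q}\big\{m_r(\lambda,\xi)-\hat m_r/\hat m_1^r\big\}^2,$$
and set
$$\hat J_n=\begin{cases}\sum_j\hat\xi_j/(\hat\lambda_j+n^{-1}),&\min_iD_i\le\tau_n,\\+\infty,&\text{otherwise.}\end{cases}$$
The term $n^{-1}$ only prevents division by zero.

**Theorem 4.** *The following are equivalent.*

**(i)** *Some distance-based statistic $\hat p_n$ satisfies $\hat p_n-p_n\to0$ in probability in every regular configuration.*

**(ii)** *$N/\mathsf N_{2q}(v_n^{-1})\to\infty$.*

*Under (ii), one may take $\hat p_n$ to be the upper tail probability of $\chi_q^2$ at $\hat J_n$.*

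For $v_n=\sqrt n$, condition (ii) reads
$$N\gg n^{k/2}\quad(k<8q),\qquad N\gg\frac{n^{k/2}}{\log n}\quad(k=8q),\qquad N\gg n^{2q(2s+k)/(s+4q)}\quad(k>8q).$$

**Remark 7.** Configurations are arbitrary sequences, so the convergence in (i) is uniform over observed summaries satisfying [A0]–[A3] with common bounds. If random data satisfy these conditions with probability tending to one, then $\hat p_n-p_n\to0$ unconditionally. The distance-based test then has the asymptotic level, local power and consistency of Hansen's test.

**Remark 8.** Calibrated credible sets from accept/reject ABC require a tolerance $o(v_n^{-1})$ (Frazier et al., 2018; Li and Fearnhead, 2018). With draws from the prior, this means $N\gg v_n^k$. Since $\mathsf N_{2q}(v_n^{-1})\le v_n^k$, a run large enough for calibrated inference is also large enough for its distances to reproduce Hansen's test.

**Example 1 (Continued):** Here $q=1$ and $s$ may be chosen as large as we wish. For any $a>0$ and any $k$, $N=n^{2+a}$ distances suffice to detect $|\kappa-1|\gg n^{-1/2}$. Likewise, $N=n^{4+a}$ distances reproduce the $p$-value of the two-sided large-sample test of the variance. For $k=20$, calibrated accept/reject inference on $\theta$ would need $N\gg n^{10}$. $\square$

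## 5 Discussion

The acceptance curve retains enough information to reproduce the optimally weighted specification test. That information lies in the position and rounding of the foot of the curve. Departure from linearity is an imperfect guide to it, and can miss arbitrarily large misspecification when there are two parameters.

The lower bounds are worst-case statements over simulators, for a given observed summary and independent draws from the prior. They do not apply to methods that use the full reference table or run new simulations near $\theta_n^*$, and such methods can be much cheaper. The estimators of Section 3 are designed to attain the thresholds. Their extrapolation weights can be large, and we make no claim about their finite-sample performance.

We have taken $s$ and $v_n$ as known and have treated only inner-product norms in finite dimension. Distances between kernel mean embeddings correspond formally to $q=\infty$. They are a natural next case, since in summary-free ABC the distance is often the only comparison that is stored.

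## A Proofs of Main Results

We drop the index $n$ where possible and take $n$ large. For $0<h\le1$, write
$$x_\theta=\frac{b(\theta)-b(\theta^*)}h,\qquad W=\frac{Z/v+b(\theta^*)-\eta(\mathbf y)}{\sigma},\qquad\text{so that}\qquad\frac{\eta(\mathbf z)-\eta(\mathbf y)}h=x_\theta+\frac\sigma hW .$$
Then $\|W\|\le1+\|Z\|$, and the moments of $W$ inherit [A2]. For every $j$,
$$\int_\Theta(1+\|x_\theta\|)^{-k-1}E_\theta(1+\|Z\|)^j\,d\Pi(\theta)\lesssim h^k.\tag{4}$$
Indeed, on $B_n$ we substitute $\theta=\theta^*+hu$ and use $\|x_\theta\|\ge c\|u\|$. Outside $B_n$ we have $\|x_\theta\|\ge c\delta/h$, so that region contributes $O(h^{k+1})$.

Suppose that $\sigma\le h$. Let $\mathcal E$ be the event that the segment from $x_\theta$ to $x_\theta+(\sigma/h)W$ meets the closed unit ball. On $\mathcal E$ we have $\|x_\theta\|\le2+\|Z\|$, and so
$$\mathbf 1_{\mathcal E}\lesssim(1+\|Z\|)^{k+1}(1+\|x_\theta\|)^{-k-1}.\tag{5}$$
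Combining (4) and (5) gives
$$\alpha_n(h)\lesssim h^k\qquad(\sigma\le h\le1).\tag{6}$$

### Proof of Lemma 1

The first claim holds because the eigenvalues of $\Sigma$ are bounded above and away from zero.

Suppose that $d=v\{b(\theta^*)-\eta(\mathbf y)\}$ is bounded. By [A0], the infimum defining $J_n$ may be restricted to $\theta=\theta^*+u/v$ with $u$ in a large fixed ball. There, $v\{b(\theta)-\eta(\mathbf y)\}=d+Gu+o(1)$ uniformly. Since $\|Gu\|\ge c\|u\|$, the linearised problem also has a bounded minimiser. Therefore
$$J_n=\min_u(d+Gu)^\top\Sigma^{-1}(d+Gu)+o(1)=d^\top U(U^\top\Sigma U)^{-1}U^\top d+o(1).$$
The last equality is the minimisation of $x^\top\Sigma^{-1}x$ subject to $U^\top x=U^\top d$. $\square$

### Proof of Theorem 1

Put $h=\epsilon_n+\sigma_n$. It suffices to work along a subsequence on which $G$, $U$, $\Sigma$, $\pi(\theta^*)$, $1/(vh)$ and $\{b(\theta^*)-\eta(\mathbf y)\}/h$ converge, and $\epsilon_n/h\to e$. We use the same letters for the limits.

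By [A2] and [A3], the moments of $Z$ under $P_{\theta^*}$ converge to those of $\mathcal N(0,\Sigma)$. For fixed $u$, its moments under $P_{\theta^*+hu}$ differ from these by $O(h)$. By the method of moments, $(\sigma/h)W$ converges in law under $P_{\theta^*+hu}$ to a possibly degenerate Gaussian vector $Y$ whose law does not depend on $u$. Also $x_{\theta^*+hu}\to Gu$ and $Q_n/h^2\Rightarrow\|U^\top Y\|^2$.

For each $y$, the set $\{u:\|Gu+y\|=e\}$ is Lebesgue null. By Fubini's theorem, $\Pr(\|Gu+Y\|=e)=0$ for almost every $u$. For those $u$, the acceptance probability at $\theta^*+hu$ tends to $\Pr(\|Gu+Y\|\le e)$.

By (5), this probability is $O\{(1+\|u\|)^{-k-1}\}$ on $B_n$, and the complement of $B_n$ contributes $O(h^{k+1})$ to $\alpha_n(\epsilon_n)$. Dominated convergence gives
$$h^{-k}\alpha_n(\epsilon_n)\to\pi(\theta^*)\,E\operatorname{Leb}\{u:\|Gu+Y\|\le e\}=\gamma\,E\big(e^2-\|U^\top Y\|^2\big)_+^{k/2}.$$
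The quantity $h^{-k}\gamma_nE(\epsilon_n^2-Q_n)_+^{k/2}$ has the same limit. $\square$

### Proof of Theorem 2

**(i)** As a function of $\epsilon^2$, the curve has Laplace transform
$$x\mapsto\gamma\,\Gamma(k/2+1)\,x^{-k/2-1}Ee^{-xQ}.$$
Its behaviour as $x\downarrow0$ determines $\gamma$. The transform $Ee^{-xQ}$ then determines the law of $Q$.

**(ii)** Let $\lambda_j$ be the eigenvalues of $\Lambda$, and let $\xi_j$ be the squared coordinates of $\mu$ in an orthonormal eigenbasis. Define the measure
$$\nu=\sum_{j=1}^q\big(\operatorname{Leb}|_{[0,\lambda_j]}+\xi_j\delta_{\lambda_j}\big).$$
For small $t$,
$$\log Ee^{tQ}=\sum_j\Big\{-\tfrac12\log(1-2\lambda_jt)+\frac{\xi_jt}{1-2\lambda_jt}\Big\}=\int\frac{t}{1-2xt}\,\nu(dx).$$
So the $r$th cumulant of $Q$ is $2^{r-1}r!\int x^{r-1}d\nu$. Knowing the first $r$ moments of $Q$ is thus equivalent to knowing $\int g\,d\nu$ for all polynomials $g$ of degree less than $r$.

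Let $(\lambda',\xi')$, with measure $\nu'$, give the same first $2q$ moments. The absolutely continuous part of $\nu-\nu'$ has density
$$d(x)=\#\{j:\lambda_j>x\}-\#\{j:\lambda_j'>x\}.$$
We claim that there is a nonzero polynomial $g$ of degree at most $2q-1$ such that
$$g(x)d(x)\ge0\ \text{ a.e.},\qquad g(\lambda_j)\ge0,\qquad g(\lambda_j')\le0\qquad(1\le j\le q).\tag{7}$$

First suppose that the $2q$ points $\lambda_j,\lambda'_j$ are distinct. From left to right, $d$ starts and ends at zero, falls by one at each $\lambda_j$, and rises by one at each $\lambda_j'$. Hence $|d|$ increases at exactly $q$ points, which we call entries. Call a maximal interval on which $d\ne0$ a run. Each run has constant sign and begins at an entry.

Give $g$ a simple root at the first entry, and at the start of each run whose sign differs from that of the preceding run. Give it a double root at every other entry, and no further factors. Its degree is at most $2q-1$. With the appropriate overall sign, $g\ge0$ on the closure of each positive run and $g\le0$ on the closure of each negative run.

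The polynomial $g$ vanishes at every entry. A point $\lambda_j$ that is not an entry lies in the closure of a positive run. A point $\lambda'_j$ that is not an entry lies in the closure of a negative run. This proves (7).

If some points coincide, perturb them to be distinct, normalise the coefficient vector of $g$, and take a convergent subsequence as the perturbation vanishes. The inequalities (7) pass to the limit, which proves the claim.

Now
$$0=\int g\,d(\nu-\nu')=\int g(x)d(x)\,dx+\sum_j\xi_jg(\lambda_j)-\sum_j\xi_j'g(\lambda_j').$$
All three contributions are nonnegative, so $d=0$ almost everywhere. The two lists of eigenvalues therefore coincide. Then $\nu-\nu'$ is supported on at most $q$ points and annihilates all polynomials of degree less than $q$, so it is zero. The atoms of $\nu$ are the squared lengths of the projections of $\mu$ on the eigenspaces.

**(iii)** Take distinct $\lambda_j>0$ and any $\xi_j>0$. The derivative of $\int g\,d\nu$ in a direction $(\dot\lambda,\dot\xi)$ is
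$$\mathcal L(g)=\sum_j\big\{(\dot\lambda_j+\dot\xi_j)g(\lambda_j)+\xi_j\dot\lambda_jg'(\lambda_j)\big\}.$$
By Hermite interpolation, $\mathcal L$ vanishes on all polynomials of degree less than $2q$ only if $\dot\lambda=\dot\xi=0$. So $(\lambda,\xi)\mapsto(\int x^i\,d\nu)_{i=0}^{2q-1}$ is a local diffeomorphism.

Consider the curve along which the last of these integrals grows at unit rate and the others stay fixed. The first $2q-1$ moments of $Q$ are constant along it. For $\deg g<2q$, the value $\mathcal L(g)$ is the coefficient of $x^{2q-1}$ in $g$.

Let $P(x)=\prod_j(x-\lambda_j)$. The choice $g=P^2/(x-\lambda_j)$ gives $\xi_j\dot\lambda_jP'(\lambda_j)^2=1$, so $\dot\lambda_j>0$. The polynomial $g=\{1-P^2/P(0)^2\}/x$ has the same value and derivative as $1/x$ at each $\lambda_j$. Applying $\mathcal L$ to it shows that the derivative of $\sum_j\xi_j/\lambda_j$ along the curve equals
$$-P(0)^{-2}-\sum_j\dot\lambda_j/\lambda_j<0 .$$
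Any two nearby points of the curve give the required pairs. $\square$

### Proof of Proposition 1

Since $\omega\le\log(1/\rho)$ and $\bar h/\rho$ is a negative power of $\rho$, in all three cases
$$\tau_n\to0,\qquad\tau_n\ge\omega\rho,\qquad N\tau_n^k\to\infty,\qquad\mathcal H\subset[\omega\tau_n,\bar h/\omega].\tag{8}$$

**(i)** Here $\sigma\le3\tau_n$, so $\sigma/h\le3/\omega$ for every $h\in\mathcal H$.

*Expansion of the mean.* Let $K(x)=(1-\|x\|^2)_+^{L+1}$, which is of class $C^L$. Take $\sigma\le h<\min(c\delta,1)$ and expand $K(x_\theta+\sigma W/h)$ about $x_\theta$ to order $2R$. The remainder is $O\{(\sigma\|W\|/h)^{2R+1}\mathbf 1_{\mathcal E}\}$. By (4) and (5),
$$E\hat S(h)=\sum_{j=0}^{2R}(\sigma/h)^j\Phi_j(h)+O\{(\sigma/h)^{2R+1}\},$$
where
$$\Phi_j(h)=\frac1{j!}\int_{\|u\|\le1/c}E_{\theta^*+hu}\big\{\nabla^jK(x_{\theta^*+hu})[W,\dots,W]\big\}\,\pi(\theta^*+hu)\,du .$$
The range of integration may be restricted in this way because, by [A0], $\|x_\theta\|>1$ elsewhere.

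We have $x_{\theta^*+hu}=\int_0^1\nabla b(\theta^*+thu)u\,dt$, and $\nabla^jK\in C^s$ for $j\le2R$. By [A1] and [A2], each $\Phi_j$ therefore extends to $h=0$ and has bounded $C^s$ norm, uniformly in $n$. Taylor's formula in $h$ yields
$$E\hat S(h)=\sum_{j=-2R}^{s-1}S_jh^j+O\{h^s+(\sigma/h)^{2R+1}\},\tag{9}$$
where the coefficients $S_j$ do not depend on $h$ and $S_{-2r}=\sigma^{2r}\{\Phi_{2r}(0)+O(\sigma)\}$.

*The leading coefficient.* Integration along the range of $G$ gives
$$\pi(\theta^*)\int_{\mathbb R^k}K(Gu+tW)\,du=\gamma'\big(1-t^2\|U^\top W\|^2\big)_+^{L+1+k/2},$$
where $\gamma'\asymp1$ is a constant multiple of $\gamma_n$. Take the coefficient of $t^{2r}$ at $t=0$, and then the expectation under $P_{\theta^*}$. By [A2] and [A3], $E_{\theta^*}\|U^\top W\|^{2r}=\sigma^{-2r}EQ_n^r+o(1)$. Hence
$$S_{-2r}=\gamma'(-1)^r\binom{L+1+k/2}{r}EQ_n^r+o(\sigma^{2r}).\tag{10}$$

*Bias.* By (3) and (9),
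$$|E\hat a_r-S_{-2r}|\lesssim\max_{h\in\mathcal H}\big\{h^{2r+s}+h^{2r}(\sigma/h)^{2R+1}\big\}.$$
Since $h\ge\rho$, the first term is at most $\rho^{2r}(h/\bar h)^{2R+s}$, which is $o(\rho^{2r})$ by (8). The second is at most $\sigma^{2r}(\sigma/h)=o(\sigma^{2r})$.

*Variance.* The statistic $\hat a_r$ is the average of $N$ independent copies of $|\mathcal H|^{-1}\sum_hY_h$, where $|Y_h|\lesssim h^{2r-k}\mathbf 1\{D_1\le Lh\}$. By (6),
$$E|Y_hY_{h'}|\lesssim(hh')^{2r}\max(h,h')^{-k}.$$
Because $h,h'\ge\rho$ and $r\le R$, it follows that
$$\rho^{-4r}\operatorname{Var}(\hat a_r)\lesssim\frac1{N|\mathcal H|^2}\sum_{h,h'\in\mathcal H}\Big(\frac{hh'}{\rho^2}\Big)^{2R}\max(h,h')^{-k}.$$
We bound the right side in each case.

- If $k<4R$, then $h=\omega^2\rho$, and it is at most $\omega^{8R}\mathsf N_R/N$.
- If $k>4R$, then $h=\bar h/\omega$ and $\mathsf N_R=\rho^{-4R}\bar h^{4R-k}$, so it is at most $\omega^k\mathsf N_R/N$.
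- If $k=4R$, the summand is $\rho^{-k}\{\min(h,h')/\max(h,h')\}^{2R}$. The bandwidths are dyadic, so the sum is $O(\rho^{-k}|\mathcal H|)$. Since $|\mathcal H|\asymp\log(1/\rho)$, the right side is $O(\mathsf N_R/N)$.

Each bound tends to zero, because $N\sim\omega^{8R+k}\mathsf N_R$. Thus $\hat a_r=S_{-2r}+o_P\{(\rho+\sigma)^{2r}\}$ for $0\le r\le R$. In particular, $\hat a_0=\gamma'+o_P(1)$. Part (i) now follows from (10), $EQ_n^r\lesssim\sigma^{2r}$ and $\sigma\le\rho+\epsilon_n^*$.

**(ii)** If $\epsilon_n^*=o(\tau_n)$, then $\sigma=o(\tau_n)$, and Theorem 1 gives $\alpha_n(\tau_n)\sim\gamma_n\tau_n^k$. By (8), $\{1-\alpha_n(\tau_n)\}^N\to0$.

Suppose instead that $\epsilon_n^*>2\tau_n$, and define $x_\theta$ with $h=\tau_n$. Since $\theta^*$ is a minimiser,
$$\|b(\theta)-\eta(\mathbf y)\|\ge\max\big\{2\tau_n,\tfrac12\|b(\theta)-b(\theta^*)\|\big\}.$$
On the event $D_1\le\tau_n$ we therefore have
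$$\|Z\|/v\ge\tfrac12\|b(\theta)-\eta(\mathbf y)\|\gtrsim\tau_n(1+\|x_\theta\|).$$
Markov's inequality and (4) give $\alpha_n(\tau_n)\lesssim\tau_n^k(v\tau_n)^{-j}$ for every $j\ge k+1$.

Now $\mathsf N_R\le\rho^{-k}$ and $\omega\le\tau_n/\rho\le v\tau_n$, so $N\tau_n^k\le(v\tau_n)^{8R+2k}$. Taking $j>8R+2k$ shows that $N\alpha_n(\tau_n)\to0$. $\square$

### Proof of Proposition 2

*The configurations.* Let $\Theta=\mathbb R^k$, $\Pi=\mathcal N(0,I_k)$ and $\eta(\mathbf y)=0$. With independent standard Gaussian vectors $\zeta'\in\mathbb R^k$ and $\zeta\in\mathbb R^q$, let simulator $i$ have
$$\eta(\mathbf z)=\Big(T_i(\theta+\zeta'/v),\ \mu^{(i)}+(\Lambda^{(i)})^{1/2}\zeta/v\Big),\qquad b(\theta)=\big(T_i(\theta),\mu^{(i)}\big).$$
Here $T_0$ is the identity and $T_1$ is chosen below.

Under simulator $i$, the squared distance is a sum $X_i+Q_i$ of independent variables. The first is $X_i=\|T_i(\theta+\zeta'/v)\|^2$. The second is the prescribed quadratic form, and it satisfies $EQ_i^j\lesssim\rho^{2j}$ for each $j>0$.

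The variable $X_0$ has density $f_0(t)\propto t^{k/2-1}\exp[-t/\{2(1+v^{-2})\}]$. Let $F_0$ be its distribution function, and put $w=w(t)=\min(t,1)$. For every $j$,
$$|f_0^{(j)}(t)|\lesssim f_0(t)w^{-j},\qquad f_0(t')\asymp f_0(t)\quad\text{when }|t'-t|\le w/2.\tag{11}$$

Put $M=R+k$ and define the polynomials
$$A_i(x)=\sum_{j<M}\frac{(-1)^jEQ_i^j}{j!}x^j .$$
By the moment assumption, $A_0/A_1=1+\sum_{j\ge R}c_jx^j$ as a formal power series, with $|c_j|\lesssim\rho^{2j}$ for each $j$.

If $k\le4R$, let $T_1$ be the identity and set $\Delta=0$. If $k>4R$, take a smooth function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and set
$$\Delta(t)=\chi(t/\bar h^2)\sum_{j=R}^{M-1}c_jF_0^{(j)}(t).$$
By (11), for every $j\ge0$,
$$|\Delta^{(j)}(t)|\lesssim f_0(t)\,w^{1-j}(\rho^2/w)^R\,\mathbf 1\{t\ge\bar h^2\}.\tag{12}$$
For $t\ge\bar h^2$ we have $(\rho^2/w)^R\le\bar h^s\to0$. Hence $F_1=F_0+\Delta$ is a distribution function. Its density $f_1$ equals $f_0\{1+o(1)\}$ uniformly and also satisfies (11). Define
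$$\psi=F_1^{-1}\circ F_0,\qquad T_1(x)=x\,\{\psi(\|x\|^2)/\|x\|^2\}^{1/2},\qquad T_1(0)=0 .$$
Then $X_1=\psi(X_0)$ has density $f_1$, and $T_1(x)=x$ for $\|x\|\le\bar h$.

*Regularity.* Only the deformed simulator needs checking. Fix $t\ge\bar h^2$, and for $|x|\le1/2$ put
$$\tilde F_i(x)=\frac{F_i(t+wx)-F_0(t)}{w f_0(t)}.$$
By (11), uniformly in $t$ and $n$, these functions have first derivatives bounded away from zero and derivatives of each order bounded above. By (12), their difference and each of its derivatives are $O\{(\rho^2/w)^R\}$. For $|x|\le1/4$,
$$\tilde F_1^{-1}\circ\tilde F_0-\mathrm{id}=(\tilde F_0-\tilde F_1)\int_0^1(\tilde F_1^{-1})'\big\{\tilde F_1+a(\tilde F_0-\tilde F_1)\big\}\,da,$$
so the left side and its derivatives obey the same bound. Undoing the rescaling gives
$$|(\psi-\mathrm{id})^{(j)}(t)|\lesssim w^{1-j}(\rho^2/w)^R .$$

By the chain rule, $\|\nabla^j(T_1-\mathrm{id})(x)\|$ is $O(\rho^{2R}\|x\|^{1-j-2R})$ for $\bar h\le\|x\|\le1$, and $O(\rho^{2R}\|x\|^{j-1})$ for $\|x\|\ge1$. Since $\rho^{2R}=\bar h^{s+2R}$, we obtain, for all $x$,
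$$\|\nabla^j(T_1-\mathrm{id})(x)\|\lesssim\bar h^{s+1-j}(1+\|x\|)^{j-1},\qquad1\le j\le s+1.\tag{13}$$

In particular, $\nabla T_1\to I$ uniformly. So $\theta^*=0$, and [A0] and [A1] hold with $\delta=1$. The first block of $Z$ is
$$\int_0^1\nabla T_1(\theta+a\zeta'/v)\,\zeta'\,da .$$
By (13), its derivatives in $\theta$ up to order $s$ are bounded on $B_n$ by a fixed polynomial in $\|\zeta'\|$. It also differs from $\zeta'$ by $o(1)\|\zeta'\|$, uniformly over $\theta\in\mathbb R^k$. These facts give [A2] and [A3]. The normal directions are the last $q$ coordinates, so $(\mu_n,\Lambda_n)$ has the prescribed value.

*The Hellinger distance.* The squared distance has density $g_i(t)=Ef_i(t-Q_i)$, where $f_i=0$ on $(-\infty,0]$. Choose a constant $C_0\ge1$ with $\Pr(Q_i>C_0\rho^2/2)\le1/2$, and let
$$\tilde g_i(t)=\mathbf 1\{t>C_0\rho^2\}\,E\big[f_i(t-Q_i);\,Q_i\le w(t)/2\big]\le g_i(t).$$
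Since $F_i(t)\lesssim t^{k/2}$,
$$\int(g_i-\tilde g_i)\le F_i(C_0\rho^2)+\Pr(X_i<Q_i)+\Pr(Q_i>1/2)\lesssim\rho^k .$$
By (11), $\tilde g_0\gtrsim f_0$ on $(C_0\rho^2,\infty)$. Squared Hellinger distance is subadditive under sums of measures, so
$$H^2:=\int(\sqrt{g_0}-\sqrt{g_1})^2\lesssim\rho^k+\int_{C_0\rho^2}^\infty\frac{(\tilde g_1-\tilde g_0)^2}{f_0}.\tag{14}$$

For $t>C_0\rho^2$, expand $f_i(t-Q_i)$ about $t$ to order $M-1$. Bound the remainder by (11), and remove the truncation using $E[Q_i^j;Q_i>w/2]\le(2/w)^{M-j}EQ_i^M$. With $\partial=d/dt$, this gives
$$\tilde g_i=A_i(\partial)f_i+O\{f_0\cdot(\rho^2/w)^M\}.\tag{15}$$
We also have
$$A_1(\partial)f_1-A_0(\partial)f_0=(A_1-A_0)(\partial)f_0+A_1(\partial)\Delta' .$$
The polynomial $A_1-A_0$ has no terms of degree below $R$. So (11), (12) and (15) imply
$$|\tilde g_1-\tilde g_0|\lesssim f_0\cdot(\rho^2/w)^R.\tag{16}$$

If $k\le4R$, inserting (16) in (14) yields
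$$H^2\lesssim\rho^k+\rho^{4R}\Big(1+\int_{C_0\rho^2}^1t^{k/2-1-2R}\,dt\Big)\lesssim1/\mathsf N_R(\rho).$$

If $k>4R$, let $A_*(x)=1+\sum_{j=R}^{M-1}c_jx^j$. For $t>2\bar h^2$ we have $f_1=A_*(\partial)f_0$. The polynomial $A_1A_*-A_0$ has no terms of degree below $M$, and its coefficient of $x^j$ is $O(\rho^{2j})$. On this range, (15) therefore improves (16) to
$$|\tilde g_1-\tilde g_0|\lesssim f_0\cdot(\rho^2/w)^M .$$
Split the integral in (14) at $2\bar h^2$. Using $4R<k<4M$ and $\rho\le\bar h$, we obtain
$$H^2\lesssim\rho^k+\rho^{4R}\bar h^{k-4R}+\rho^{4M}\bar h^{k-4M}\lesssim\rho^{4R}\bar h^{k-4R}=1/\mathsf N_R(\rho).$$

Finally, by Le Cam's inequality, the two error probabilities of any test based on $N$ distances sum to at least $\frac12(1-H^2/2)^{2N}$ (Tsybakov, 2009, Section 2.4). This stays away from zero along any subsequence on which $N\lesssim\mathsf N_R(\rho)$. $\square$

### Proof of Theorem 3

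Assume (ii) and apply Proposition 1 with $R=1$. Note that $EQ_n=\epsilon_n^{*2}+O(v_n^{-2})$.

If $\epsilon_n^*\lesssim v_n^{-1}$, then $\hat m_1=o_P(\rho_n^2)$, and $\min_iD_i\le\tau_n$ with probability tending to one. So the rejection probability tends to zero.

If $\epsilon_n^*\ge\rho_n$, split the sequence according to whether $\epsilon_n^*\le2\tau_n$. On the first part, $\hat m_1/\epsilon_n^{*2}\to1$ in probability. On the second, $\min_iD_i>\tau_n$ with probability tending to one. On both parts the rejection probability tends to one.

Conversely, apply Proposition 2 with $R=1$, $\mu_n^{(0)}=0$, $\|\mu_n^{(1)}\|=\rho_n$ and $\Lambda^{(0)}=\Lambda^{(1)}=I_q$. The moment condition is empty. A test as in (i) separates the two resulting configurations, so (ii) holds. $\square$

### Proof of Theorem 4

Assume (ii). It suffices to show that every subsequence has a further subsequence along which $\hat p_n-p_n\to0$ in probability.

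If $\epsilon_n^*>2\tau_n$, then $J_n\to\infty$ by Lemma 1 and (8). By Proposition 1(ii), $\hat J_n=\infty$ with probability tending to one. Both $p$-values then tend to zero.

Now suppose that $\epsilon_n^*\le2\tau_n$. Divide the eigenvalues of $\Lambda_n$, and the squared coordinates of $\mu_n$ in an orthonormal eigenbasis, by $EQ_n\asymp\sigma_n^2$. This gives a point of $\mathcal S$, which we may assume converges to some $(\lambda,\xi)$. Since $\rho_n+\epsilon_n^*=\sigma_n$, Proposition 1(i) gives
$$\hat m_r/\hat m_1^r\to m_r(\lambda,\xi)\quad\text{in probability},\qquad r\le2q .$$
Let $\mathcal S_0$ be the compact set of points of $\mathcal S$ with the same first $2q$ moments as $(\lambda,\xi)$. By compactness and continuity, the distance from $(\hat\lambda,\hat\xi)$ to $\mathcal S_0$ tends to zero in probability. After passing to a further subsequence, one of two cases holds.

- **$v_n\epsilon_n^*$ is bounded.** Then every $\lambda_j$ is positive, and $J_n\to\sum_j\xi_j/\lambda_j$ by Lemma 1. By Theorem 2(ii), the function $(\lambda',\xi')\mapsto\sum_j\xi'_j/\lambda'_j$ is constant on $\mathcal S_0$ and continuous on a neighbourhood of it. By Proposition 1(ii), $\min_iD_i\le\tau_n$ with probability tending to one. Hence $\hat J_n-J_n\to0$ in probability.

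- **$v_n\epsilon_n^*\to\infty$.** Then $J_n\to\infty$ and $\lambda=0$. By Theorem 2(ii), every point of $\mathcal S_0$ has all eigenvalues zero. Hence $\max_j\hat\lambda_j\to0$ and $\sum_j\hat\xi_j\to1$ in probability, so $\hat J_n\to\infty$ in probability.

In both cases $\hat p_n-p_n\to0$ in probability, which proves (i).

Conversely, take the two pairs $(\mu^{(i)},\Lambda^{(i)})$ from Theorem 2(iii). Apply Proposition 2 with $R=2q$, $\rho_n=v_n^{-1}$ and $\mu_n^{(i)}=\mu^{(i)}/v_n$. By Lemma 1, $p_n$ has different limits in the two resulting configurations. If (i) holds, comparing $\hat p_n$ with the midpoint of these limits gives a distance-based test whose two error probabilities tend to zero. Proposition 2 then forces $N/\mathsf N_{2q}(v_n^{-1})\to\infty$. $\square$
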